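# On the Power of Recursive Attacks and Supports: A Circuit Complexity Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several extensions of Dung's Argumentation Framework (AF) let attacks and supports be the targets of further attacks and supports. They can be flattened into AFs by adding a constant number of meta-arguments per element, which suggests that recursion is only a notational convenience.

We study what the nesting depth, or *order*, contributes in finite frameworks without support cycles. If parallel attacks are allowed and size is unrestricted, attacks of order three express everything that any order can. Under a size bound, every order counts. Fix $k,r\ge1$ and a quasi-polynomial size bound. We construct frameworks of order $k+1$, with at most $n$ arguments and $n^{r+1}$ attacks, for which every translation into order $k$ that meets the size bound and preserves the inclusion order of complete extensions needs $n^{r+1}/\mathrm{polylog}(n)$ meta-arguments. Removing one level of recursion in this way is therefore almost as expensive as removing all levels. For frameworks with attacks only and no parallel attacks, its worst-case cost is $n^2$ up to polylogarithmic factors, with no assumption on size. A nearly linear lower bound holds for size-bounded translations that preserve only the stable, the preferred, or the complete labellings.

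**Keywords:** abstract argumentation, recursive attacks, meta-argumentation, succinctness, partial stable models

## 1 Introduction

In Dung's model of a debate, arguments are the nodes of a graph and conflicts are its edges (Dung 1995). Debaters also dispute the conflicts themselves. This has led to frameworks with attacks on attacks (Modgil 2009), with attacks nested to any depth (Baroni et al. 2011; Cayrol et al. 2017), and with nested attacks and supports (Cohen et al. 2015; Cayrol et al. 2018).

**Example 1.** In a trial, an alibi $\mathtt a$ attacks the claim $\mathtt g$ that the defendant is guilty (attack $\alpha_1$). The fact $\mathtt r$ that the alibi comes from a relative attacks $\alpha_1$ (attack $\alpha_2$). A video $\mathtt v$ confirming the relative's account attacks $\alpha_2$ (attack $\alpha_3$). These attacks have orders 1, 2 and 3, and together they give $\mathtt g$ the acceptance condition $\neg\mathtt a\vee(\mathtt r\wedge\neg\mathtt v)$. The usual flattening removes the nesting by making each attack a new argument, called a *meta-argument*. □

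Alfano et al. (2020) gave a common semantics to nine frameworks, by mapping them to logic programs under partial stable model semantics. They prefer this direct mapping to flattening, because meta-arguments enlarge a framework and obscure its meaning. Their comparison concerns particular flattenings. It leaves open whether a better translation could avoid most meta-arguments, especially if it may keep some recursion.

Earlier studies of expressiveness treat AFs (Dunne et al. 2015), as well as collective attacks and abstract dialectical frameworks (Linsbichler et al. 2016). Strass (2015) also compares the sizes of two-valued representations. To our knowledge, no lower bounds were known for lowering the order of recursion. The closest results are the depth hierarchies for circuits (Klawe et al. 1984; Håstad 1986; Rossman et al. 2015). They do not settle the question, since meta-arguments can be shared, chained to any depth, and arranged in cycles.

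**Contributions.** We prove the following for finite frameworks with well-founded recursion and no positive cycles.

- We characterize the sets of complete labellings that can be obtained without meta-arguments. With parallel attacks, order three suffices for all of them. With attacks alone, order two does not (Theorem 1, Example 2).
- Our main result concerns translations that preserve the inclusion order of complete extensions. Under a size bound, lowering the order from $k+1$ to $k$ can require almost one meta-argument per attack. This holds even when the number of attacks is an arbitrarily high power of the number of arguments (Theorem 2). For quasi-polynomial size bounds, it matches complete flattening up to polylogarithmic factors.
- For recursive attacks as originally defined, that is, without parallel attacks, such a translation needs $n^2$ arguments in the worst case, up to polylogarithmic factors (Corollary 1).
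- Under a size bound, nearly linearly many meta-arguments are needed even to preserve only the stable, the preferred, or the complete labellings. In particular, each order is exponentially more succinct than the previous one (Theorem 3).

**Techniques.** The main result rests on a direct-sum theorem for recursive systems of monotone equations with very large right-hand sides (Proposition 2). Its proof builds on the method of approximations (Razborov 1985), in the probabilistic form of Rossman (2014). It also uses monotone switching (Berg and Ulfberg 1999; Jukna 1999), the random projections of Rossman et al. (2015), and the polynomial designs of Nisan and Wigderson (1994). All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Recursive Bipolar Argumentation Frameworks

A *framework* is a finite tuple $\Delta=\langle A,\Sigma,\Pi,\mathbf s,\mathbf t\rangle$. Here $A\neq\emptyset$ is the set of arguments, and the attacks $\Sigma$ and supports $\Pi$ are the *interactions*. An interaction $\gamma$ has a source $\mathbf s(\gamma)\in A$ and a target $\mathbf t(\gamma)\in A\cup\Sigma\cup\Pi$. The *size* of $\Delta$ is $|\Delta|=|A|+|\Sigma|+|\Pi|$. A *Rec-AF* is a framework with $\Pi=\emptyset$.

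The *order* of $\gamma$ is the number $i$ with $\mathbf t^i(\gamma)\in A$. We assume that it exists. The order of $\Delta$ is the largest order of an interaction. A framework is *simple* if no two attacks, and no two supports, have the same source and target. The frameworks of Baroni et al. (2011) are simple, whereas Alfano et al. (2020) allow parallel interactions.

### 2.2 Partial Stable Models and Labellings

The program $P_\Delta$ of Alfano et al. (2020) has one rule for each argument or interaction $X$:
$$X\leftarrow \mathit{src}(X)\wedge\bigwedge_{\alpha\in\Sigma,\ \mathbf t(\alpha)=X}\mathit{att}(\alpha)\ \wedge\ \mathit{sup}(X).$$
Attacks and supports each have two readings.

- *RAF reading:* $\mathit{src}(X)=\mathtt{true}$ and $\mathit{att}(\alpha)=\neg\alpha\vee\neg\mathbf s(\alpha)$.
- *AFRA reading:* $\mathit{src}(X)$ is $\mathbf s(X)$ for $X\in\Sigma$ and $\mathtt{true}$ otherwise, and $\mathit{att}(\alpha)=\neg\alpha$.
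- *Necessary supports:* $\mathit{sup}(X)=\bigwedge_{\beta\in\Pi,\ \mathbf t(\beta)=X}(\neg\beta\vee\mathbf s(\beta))$.
- *Deductive supports:* $\mathit{sup}(X)=\bigwedge_{\beta\in\Pi,\ \mathbf s(\beta)=X}(\neg\beta\vee\mathbf t(\beta))$.

The four combinations are called RAFN, ASAF, RAFD and AFRAD. They contain AF, AFN, AFD, RAF and AFRA as special cases. Below, a framework may have any of these readings.

We assume that $P_\Delta$ has no cycle of positive dependencies. This follows from acyclicity of the supports, except in AFRAD, where a cycle may also pass from an attack to its source. The partial stable models (PSMs) of $P_\Delta$ are then the solutions of its rules, read as equations in Kleene's three-valued logic. Indeed, fixing the negative literals leaves an acyclic program, which has a unique solution. Following Alfano et al., we identify complete extensions with these PSMs.

A *labelling* is a consistent set of literals over $A$. An argument that does not occur in it is *undecided*, and a labelling with no undecided argument is *total*. We write $\mathit{Lab}(\Delta)$ for the set of *complete labellings*, that is, of restrictions of PSMs to $A$. Its maximal members are *preferred* and its total members are *stable*.

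### 2.3 Circuits

An $\mathrm{AND}_k$ *circuit* has $k$ alternating layers of AND and OR gates of unbounded fan-in, with one AND gate on top. Its bottom layer reads literals and constants. $\mathrm{OR}_k$ circuits are dual. For $k=0$, both terms mean a literal or a constant. We insert unary gates, without comment, to regard shallow circuits as deeper ones.

A circuit is *monotone* if it reads no negative literal. A *formula* is a tree-shaped circuit, and it is *read-once* if no variable occurs twice. We identify a Boolean assignment with its set of true variables.

## 3 The Expressive Power of Recursion

Unfolding the rules for interactions turns order into circuit depth.

**Lemma 1.** *Fix $k\ge1$, and let $\Delta$ have order at most $k$. There are $\mathrm{AND}_k$ circuits $\varphi_a$ over $A$, for $a\in A$, of size polynomial in $|\Delta|$, such that $\mathit{Lab}(\Delta)$ is the set of fixpoints of the $\subseteq$-monotone operator*
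$$\Gamma_\Delta(L)=\{a:\varphi_a(L)=\mathtt{true}\}\cup\{\neg a:\varphi_a(L)=\mathtt{false}\}.$$
*Restriction to $A$ is an isomorphism from the PSMs onto $\mathit{Lab}(\Delta)$, both ordered by inclusion. Total PSMs correspond to total labellings.*

For a Rec-AF, both readings give
$$\varphi_a=\bigwedge_{\mathbf t(\alpha)=a}\neg e(\alpha),\qquad\text{where}\quad e(\alpha)=\mathbf s(\alpha)\wedge\bigwedge_{\mathbf t(\alpha')=\alpha}\neg e(\alpha').\tag{1}$$

A set $\mathcal L$ of labellings *has consistent joins* if, whenever a subset of $\mathcal L$ has a consistent union, there is a least member of $\mathcal L$ containing that union. The empty subset is included, so $\mathcal L$ must have a least member.

**Theorem 1.** *For a set $\mathcal L$ of labellings of $A$, the following are equivalent. Parallel interactions are allowed.*

1. *$\mathcal L=\mathit{Lab}(\Delta)$ for some framework with argument set $A$.*
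2. *$\mathcal L$ has consistent joins, and every nonempty member contains a positive literal.*
3. *$\mathcal L=\mathit{Lab}(\Delta)$ for some Rec-AF of order at most three with argument set $A$.*

The PSMs of a finite ground normal program are the fixpoints of a $\subseteq$-monotone operator on labellings (Przymusinski 1990), so they have consistent joins. If the program contains a fact, they are therefore the complete labellings of a Rec-AF whose arguments are its atoms. This gives a converse to the mapping of Alfano et al.

**Example 2.** Let $\mathcal L$ consist of $\emptyset$ and the three total labellings of $\{a,b,c\}$ that accept exactly two arguments. It satisfies condition 2. Suppose that a Rec-AF of order two realizes it. Any two arguments are accepted together in some member of $\mathcal L$, so every attack of order one must itself be attacked. By (1), the labelling $\{a,b,c\}$ is then complete, a contradiction. Hence order three cannot be lowered in Theorem 1. □

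## 4 The Cost of Removing Recursion

### 4.1 Faithful Translations

Let $\Delta'$ have argument set $A'\supseteq A$. The members of $A'\setminus A$ are its *meta-arguments*.

**Definition 1.** $\Delta'$ is a *faithful translation* of $\Delta$ if restriction to $A$ is an isomorphism from $(\mathit{Lab}(\Delta'),\subseteq)$ onto $(\mathit{Lab}(\Delta),\subseteq)$.

Faithfulness transfers the preferred, grounded and ideal semantics along with the complete one. It does not require the translation to be modular or efficiently computable. The standard constructions of meta-argumentation (Boella et al. 2009; Baroni et al. 2011) give the following upper bounds.

**Proposition 1.** *Every framework $\Delta$ has a faithful translation into an AF of size $O(|\Delta|)$. For fixed $j,k\ge1$, every simple Rec-AF of order at most $k+j$ with $n$ arguments has a faithful translation into a simple Rec-AF of order at most $k$ with $O(n^{j+1})$ arguments.*

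Our main theorem shows that keeping all but one level of recursion saves very little.

**Theorem 2.** *For all integers $k,r\ge1$ there is a constant $c$ with the following property. For all integers $\ell\ge2$ and $n$ with $\ell^c\le n\le2^\ell$, there is a Rec-AF $\Delta$ of order $k+1$, with at most $n$ arguments and at most $n^{r+1}$ attacks, such that every faithful translation of $\Delta$ of order at most $k$ and size at most $2^\ell$ has at least*
$$n^{r+1}/\ell^{\,c}$$
*arguments. The same holds for a simple Rec-AF $\Delta$ of order $k+2r-1$.*

The translation may use parallel interactions and either kind of support. For polylogarithmic $\ell$, the bound matches Proposition 1 up to polylogarithmic factors. For $\ell=\lfloor n^{\epsilon/c}\rfloor$ with $0<\epsilon<1$, it shows that $n^{r+1-\epsilon}$ arguments are needed even at size $2^{n^{\Omega(1)}}$. By Theorem 1, some size bound is necessary when $k\ge3$. For simple frameworks, the number of arguments already bounds the size.

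**Corollary 1.** *Fix $j,k\ge1$. Let $N(n)$ be the least number such that every simple Rec-AF of order at most $k+j$ with at most $n$ arguments has a simple faithful translation of order at most $k$ with at most $N(n)$ arguments. For large $n$,*
$$n^{\lceil j/2\rceil+1}/(\log n)^{O(1)}\le N(n)\le O(n^{j+1}).$$
*For $j=1$, both exponents equal $2$.*

### 4.2 The Hard Frameworks

We first encode formulas as trees of attacks.

**Definition 2.** Let $F_1,\dots,F_q$ be monotone $\mathrm{OR}_d$ formulas over variables $x_v$, $v\in V$, in which no gate reads a variable twice. The Rec-AF $\Delta[F_1,\dots,F_q]$ is built as follows.

- For each $v$, there are arguments $x_v$ and $\bar x_v$ that attack each other.
- The root of $F_i$ becomes an argument $o_i$. Every other node becomes an attack on its parent.
- The source of a leaf $x_v$ is $x_v$ if $d$ is odd, and $\bar x_v$ if $d$ is even. The source of a non-root gate is an additional, unattacked argument.

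One unattacked argument suffices. With as many as the largest fan-in, siblings can have distinct sources, and the framework is simple.

The order of this framework is $d$. In its complete labellings, the $x_v$ take arbitrary values and $\bar x_v=\neg x_v$. By (1), $e$ computes the subformula at each node of odd depth, and its negation at each node of even depth. Hence $o_i=\neg F_i(x)$ in Kleene's logic.

Our formulas are disjunctions of many overlapping copies of one formula $f$. This formula is rarely true, but every small monotone $\mathrm{OR}_k$ circuit that it implies is often true.

**Lemma 2.** *Let $k\ge1$ and $\lambda\ge2$ be integers, and put $p=1/(8\lambda)$. There are a read-once monotone $\mathrm{AND}_k$ formula $f$ on $w$ variables, with $\lambda\le w\le\lambda^{O(k)}$, and a number $\pi\in\{p,1-p\}$, such that the following hold when the variables are independently true with probability $\pi$.*

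1. *$\Pr[f=1]\le2^{-\lambda}$.*
2. *Let $E$ be an $\mathrm{OR}_k$ circuit with at most $2^\lambda$ gates, whose bottom layer reads arbitrary monotone functions of at most $\lambda$ variables each. If $E\ge f$, then $\Pr[E=1]\ge1/2$.*

**Definition 3.** Let $w>r$, let $q\ge w$ be prime, and put $V=\{1,\dots,w\}\times\mathbb F_q$. A *block* is a set $\{(i,Q(i)):1\le i\le w\}$, where $Q$ is a polynomial over $\mathbb F_q$ of degree at most $r$. For a block $B$, let $f_B$ be the copy of $f$ whose $i$-th variable is $x_{(i,Q(i))}$. Put $F=\bigvee_Bf_B$.

There are $m=q^{r+1}$ blocks, and two distinct blocks share at most $r$ points. The framework of Theorem 2 is $\Delta[F_1,\dots,F_q]$, where the blocks are divided into $q$ equal groups and $F_i$ is the disjunction of the $f_B$ in group $i$.

**Example 3.** For $k=r=1$, the formula $f$ is a conjunction and the blocks are segments of lines. Each block gives an attack on some $o_i$, and this attack is attacked by $\bar x_v$ for every point $v$ of the block. □

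A faithful translation of order $k$ yields a recursive program for the $F_i$, of the following kind.

**Definition 4.** A *$k$-system* has a finite set $G$ of Boolean unknowns and one equation $g=\bigwedge_{D\in\mathcal D_g}D$ for each $g\in G$. Every *conjunct* $D$ is a monotone $\mathrm{OR}_k$ circuit over the variables $x_v$ and the unknowns. We write $g(x)$ for the value of $g$ in the least solution on input $x\subseteq V$.

**Proposition 2.** *Fix $k,r\ge1$. Let $\lambda$ be sufficiently large, and take $f$ and the blocks as above, with $m\le2^{\lambda/3}$. Suppose that a $k$-system has at most $2^{\lambda/3}$ gates, and that for every block $B$ some unknown $o$ satisfies $f_B\le o\le F$. Then $|G|\ge m/\lambda^{O(1)}$, where the exponent depends only on $k$ and $r$.*

The proof replaces each unknown, on a typical block, by a function of at most $r$ variables. The inputs on which these replacements may fail are covered by an $\mathrm{OR}_k$ circuit implied by $f_B$. By Lemma 2, that circuit is true with probability at least one half. However, each unknown contributes only $\lambda^{O(1)}$ to the sum of these probabilities over all blocks.

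## 5 Translations Preserving a Single Semantics

Let $\sigma$ be the stable, preferred or complete semantics. We call $\Delta'$ a *$\sigma$-translation* of $\Delta$ if the restrictions to $A$ of its $\sigma$-labellings are exactly the $\sigma$-labellings of $\Delta$. Restriction need not be injective, and the inclusion order is ignored.

**Theorem 3.** *For every $k\ge1$ there is a constant $c$ such that the following holds for infinitely many $\ell$ and all $n$ with $\ell^c\le n\le2^\ell$. There is a simple Rec-AF $\Delta$ of order $k+1$ and size at most $n$ such that, for each of the three semantics $\sigma$, every $\sigma$-translation of $\Delta$ of order at most $k$ and size at most $2^\ell$ has at least $n/\ell^c$ meta-arguments.*

Take $n=\ell^{\lceil c/\epsilon\rceil}$ with $0<\epsilon<1$. Lowering the order by one then requires either $n^{1-\epsilon}$ meta-arguments or size $2^{n^{\Omega(1)}}$.

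## 6 Discussion and Future Work

The number of meta-arguments to which Alfano et al. (2020) object is not a defect of the known flattenings. In the worst case, no faithful translation of polynomial size reduces it by more than a polylogarithmic factor, even if it removes only one level of recursion. Deep recursion is thus justified by succinctness, although with parallel attacks it adds no expressive power beyond order three.

The proof of Theorem 2 uses the translation only through the operator of Lemma 1. It therefore also bounds the number of auxiliary atoms needed to reduce the nesting of rule bodies, in propositional programs without positive cycles, while preserving the ordered set of PSMs.

Several questions remain open. The exponents in Corollary 1 differ for $j\ge2$. Our bounds do not cover translations that preserve only the semi-stable semantics, or translations that use support cycles (Alfano et al. 2024). Finally, Theorem 3 gives fewer meta-arguments than there are arguments, unlike Theorem 2. Closing this gap looks difficult. Any Boolean circuit for $F_1,\dots,F_q$ gives a stable translation of $\Delta[F_1,\dots,F_q]$ into an AF of proportional size, so a superlinear bound for these frameworks would be a superlinear bound for unrestricted circuits.

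## Appendix A: Proofs

We use three published results. The last two are needed only for Theorem 3.

**Fact A** (Riordan and Warnke 2015, Theorem 1). Let $\mathcal A_1,\mathcal A_2,\dots$ be finitely many increasing events in a product probability space $\{0,1\}^V$. Put $\mu=\sum_i\Pr[\mathcal A_i]>0$. Let $\delta$ be the sum of $\Pr[\mathcal A_i\cap\mathcal A_j]$ over ordered pairs $i\ne j$ of dependent events. Then the probability that no event occurs is at most $\exp(-\mu^2/(2(\mu+\delta)))$.

**Fact B** (Rossman et al. 2015, Theorem 7, dualized if necessary). For each $k\ge1$ and infinitely many $w$, there is a read-once monotone $\mathrm{OR}_{k+1}$ formula on $w$ variables that agrees with every $\mathrm{AND}_{k+1}$ circuit of size at most $2^{w^{1/(6k)}}$ on at most a $0.55$ fraction of all inputs.

**Fact C** (Tal 2017). For each $d$ there is a constant $C$ with the following property. If $h$ is computed by a circuit of depth $d$ and size $M\ge2$, then for all $j\ge1$ its Fourier coefficients satisfy $\sum_{|S|\ge j}\hat h(S)^2\le C\,2^{-j/(C\log M)^{d-1}}$.

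### Proof of Lemma 1

The body of an interaction of order $i$ mentions only arguments and interactions of order $i+1$. We show by downward induction that it unfolds into an $\mathrm{AND}_{k-i}$ circuit over $A$.

For $i=k$, the body is $\mathtt{true}$ or a literal. For $i<k$, each nonconstant conjunct has the form $l$, $\neg\gamma$ or $\neg\gamma\vee l$, where $l$ is a literal over $A$ and $\gamma$ has order $i+1$. Now $\neg\gamma$ is an $\mathrm{OR}_{k-i-1}$ circuit, whose top gate can absorb $l$. If $i+1=k$, there is no top gate. In that case the form $\neg\gamma\vee l$ occurs only when the body of $\gamma$ is $\mathtt{true}$, so it equals $l$.

The same reasoning applies to arguments, with $i=0$, except for a deductive conjunct $\neg\beta\vee\mathbf t(\beta)$ in which $\mathbf t(\beta)$ is an interaction. In that case $k\ge2$, and $\mathbf t(\beta)$ unfolds into a conjunction of $\mathrm{OR}_{k-2}$ circuits $D_j$. Kleene's logic is distributive, so we may replace the conjunct by the $\mathrm{OR}_{k-1}$ circuits $\neg\beta\vee D_j$. The total size is polynomial.

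Kleene evaluation is monotone under inclusion of labellings, and two-valued on total labellings. The values of interactions are therefore monotone functions of the labelling of $A$, and they are decided when that labelling is total. The remaining claims follow. □

### Proof of Theorem 1

The implication (3) ⇒ (1) is immediate.

*(1) ⇒ (2).* Let $N$ be a consistent union of fixpoints of $\Gamma_\Delta$. Monotonicity gives $N\subseteq\Gamma_\Delta(N)$. Iterating $\Gamma_\Delta$ from $N$ therefore reaches the least fixpoint containing $N$.

Suppose next that a PSM has a false atom. Choose one that is minimal with respect to positive dependency. Its body has a false conjunct, which by minimality contains no positive atom. This conjunct is $\mathit{att}(\alpha)$ for some $\alpha$. Under both readings, it follows that $\mathbf s(\alpha)$ is true.

*(2) ⇒ (3).* For a labelling $L$, let $R(L)$ be the least member of $\mathcal L$ containing $\bigcup\{M\in\mathcal L:M\subseteq L\}$. The operator $R$ is monotone, and its set of fixpoints is $\mathcal L$.

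If $L$ is total and $R(L)$ is not, let $\Gamma(L)$ be a total extension of $R(L)$ different from $L$. Otherwise put $\Gamma(L)=R(L)$. Since total labellings are maximal, $\Gamma$ is still monotone. It has the same fixpoints, and it maps total labellings to total labellings.

Let $\psi_a(L)$ be the value of $\neg a$ in $\Gamma(L)$. As in Mukaidono (1972), $\psi_a$ is a disjunction of terms. Take the term $\bigwedge L$ for each $L$ where $\psi_a$ is true, and the term
$$\bigwedge L\ \wedge\bigwedge_{b\text{ undecided in }L}(b\wedge\neg b)$$
for each $L$ where $\psi_a$ is undecided. In the second case $L$ is not total, so the term is never true. It is non-false at $M$ exactly when $M\subseteq L$. We check the disjunction at a labelling $M$.

- If $\psi_a(M)$ is true, so is the term for $M$.
- If $\psi_a(M)$ is undecided, so is the term for $M$. By monotonicity, no term is true.
- Suppose that $\psi_a(M)$ is false. A non-false term of the first kind would make $L\cup M$ consistent, with $\psi_a(L\cup M)$ both true and false. A non-false term of the second kind would give $M\subseteq L$, and make $\psi_a(L)$ false. So all terms are false.

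For each term $\tau$ of $\psi_a$ and each $b\in A$, create an attack $\alpha$ from $b$ to $a$. For each negative literal $\neg c$ of $\tau$, let $c$ attack $\alpha$. For each positive literal $d$ of $\tau$ and each $c\in A$, create a further attack from $c$ to $\alpha$, and let $d$ attack it. This defines a Rec-AF $\Delta$ of order at most three.

Suppose that $M$ contains a positive literal. Then $\bigwedge_{c\in A}(\neg c\vee d)=d$ at $M$, so $e(\alpha)=b\wedge\tau$. Also $\bigvee_{b\in A}b$ is true. Hence $\varphi_a(M)=\neg\psi_a(M)$, and $\Gamma_\Delta(M)=\Gamma(M)$.

By (1) ⇒ (2), the only other possible member of $\mathit{Lab}(\Delta)$ or $\mathcal L$ is $\emptyset$. If $\emptyset\in\mathcal L$, every $\psi_a$ has a term. Every argument is then attacked, and (1) gives $\Gamma_\Delta(\emptyset)=\emptyset$. If $\emptyset\notin\mathcal L$, the least member of $\mathcal L$ accepts some $a$. Then $\psi_a$ has no terms, so $a$ is unattacked and $\emptyset\notin\mathit{Lab}(\Delta)$. □

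### Proof of Proposition 1

Write each body of $P_\Delta$ with NOR gates, and identify its output gate with the head. Make every gate an argument, attacked by its inputs. This AF has size $O(|\Delta|)$ and imposes the same equations.

For the second claim, add for each $a\in A$ a new argument $a^*$, attacked only by $a$. Replace each attack $\alpha$ of order at most $j$ by an argument $e_\alpha$. This argument is attacked by $\mathbf s(\alpha)^*$, and it attacks $\mathbf t(\alpha)$ or the argument replacing $\mathbf t(\alpha)$. Redirect each attack of order $j+1$ to the argument replacing its target.

By (1), $e_\alpha$ takes the value $e(\alpha)$. The result is simple and has order at most $k$. A simple Rec-AF has at most $n^{i+1}$ attacks of order $i$, which gives the bound.

In both constructions, the values of the new arguments are monotone functions of the labelling of $A$. Both translations are therefore faithful. □

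### Proof of Lemma 2

*Construction.* Number the layers $1,\dots,k$ from the bottom. The *controlling value* is $1$ for OR and $0$ for AND. Choose $\pi$ so that a variable takes the controlling value of layer 1 with probability $p_0=p$.

For $1\le i<k$, give layer $i$ the least fan-in $W_i$ such that $p_i:=(1-p_{i-1})^{W_i}\le p$. Then $p/2\le p_i\le p$. Moreover, $p_i$ is the probability that a gate in layer $i$ takes the controlling value of layer $i+1$.

Give the top gate the least fan-in $W_k$ with $(1-p_{k-1})^{W_k}\le2^{-\lambda}$. Then
$$2^{-\lambda-1}\le\Pr[f=1]\le2^{-\lambda}.$$
All fan-ins are $O(\lambda^2)$, and $W_k\ge\lambda$. This proves the bounds on $w$ and property 1.

*Sampling from the top.* Let $Z^i$ be the vector of values in layer $i$ of $f$, with $Z^0$ the input. We may sample these vectors as follows. First sample $Z^{k-1}$. Independently, for each gate $u$ below the top, sample a vector $\rho_u$ of values of its children, conditioned on containing a controlling value. A child that is controlling in $\rho_u$ receives the value of $u$. Every other child receives the non-controlling value. This gives the correct distribution, as one sees by conditioning on the value of $u$.

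Write $\rho^i$ for the choices in layer $i$. Given $\rho^i$, each entry of $Z^{i-1}$ is a constant or an entry of $Z^i$. Also, $Z^i$ is independent of $(\rho^1,\dots,\rho^i)$.

*Switching.* Put $b=2\lambda$, so that $bp=1/4$. Consider a monotone CNF of width at most $b$, whose variables are independently true with probability at most $p$.

Grow a tree of sets from $\emptyset$. Stop at $T$ if $T$ satisfies the CNF or $|T|=b$. Otherwise choose a clause disjoint from $T$, and create a child $T\cup\{v\}$ for each variable $v$ of that clause.

The satisfying leaves form a monotone DNF of width at most $b$ that implies the CNF. Any input on which the two differ contains a leaf of size $b$. There are at most $b^b$ such leaves, so they differ with probability at most $(bp)^b=2^{-4\lambda}$. The dual statement converts DNFs into CNFs when zeros have probability at most $p$.

*Property 2.* We represent each gate in layer $i$ of $E$ by a monotone formula of width at most $b$ over $Z^{i-1}$. It is a CNF for an AND gate and a DNF for an OR gate, and it depends only on $\rho^1,\dots,\rho^{i-1}$.

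For $i=1$ the representation is exact, because a monotone function of at most $\lambda$ variables has both forms. Suppose that layer $i<k$ of $E$ consists of AND gates. Then layer $i$ of $f$ consists of OR gates, so the entries of $Z^{i-1}$ are true with probability at most $p$. Switch each CNF to a DNF, and substitute according to $\rho^i$. The OR gates of layer $i+1$ are now represented by DNFs over $Z^i$. The other case is dual.

We obtain a monotone DNF $E^*$ of width at most $b$ over $Z^{k-1}$, depending only on the $\rho^i$, with
$$\Pr[E\ne E^*]\le2^\lambda2^{-4\lambda}=2^{-3\lambda}.$$
If $E^*$ has no terms and $f=1$, then $E\neq E^*$. These two events are independent, so $E^*$ has no terms with probability at most $2^{-3\lambda}2^{\lambda+1}\le1/8$. Any fixed term is true with probability at least $1-bp=3/4$. Thus
$$\Pr[E=1]\ge\tfrac78\cdot\tfrac34-2^{-3\lambda}>\tfrac12.\qquad\square$$

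### Proof of Proposition 2

We may assume that $|G|\le m$. Throughout, $x\subseteq V$ contains each point independently with probability $\pi\ge p$. For a conjunct $D$, let $D[x]$ be its value in the least solution on $x$. Put
$$\varepsilon=2^{-(r+2)\lambda},\qquad\Lambda=\ln(1/\varepsilon),\qquad\theta=\frac{p^r}{8w\Lambda},\qquad K=\frac{\lambda w}{\theta}.$$
Then $8\Lambda\le K\le\lambda^{O(1)}$.

**Step 1: cores.** Start with $\Omega=2^V$. As long as there are a conjunct $D$ and a set $T$ with $|T|\le r$ for which
$$\{x\in\Omega:\ T\subseteq x,\ D[x]=0\}\tag{2}$$
is nonempty and has probability at most $\varepsilon$, delete this set from $\Omega$.

Each pair $(D,T)$ is used at most once. Since $|V|\le m$, there are at most $2^{(r+1)\lambda}$ pairs. At the end, therefore, $\Pr[x\notin\Omega]\le2^{-\lambda}$, and every set (2) is empty or has probability greater than $\varepsilon$.

A set $T$ with $|T|\le r$ is a *core of $D$* if (2) is empty. It is a *core of $g$* if it is a core of every $D\in\mathcal D_g$. A superset of a core is again a core, provided that its size is at most $r$.

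Let $g^\circ(x)=1$ if $x$ contains a core of $g$, and $g^\circ(x)=0$ otherwise. Let $D^\circ(x)$ be the value of $D$ when each unknown $g$ is replaced by $g^\circ(x)$. These functions are monotone. For $x\in\Omega$ we have $g^\circ(x)\le g(x)$, and hence
$$D^\circ(x)\le D[x].\tag{3}$$

An unknown $o\le F$ has no cores. Indeed, for $|T|\le r$ and large $\lambda$,
$$\Pr[x\in\Omega,\ T\subseteq x,\ F(x)=0]\ge p^r-2^{-\lambda}-m2^{-\lambda}>0.$$

**Step 2: a bound for non-cores.** For $T\subseteq U$ and a block $B\supseteq U$, define
$$a(D,T,U,B)=\Pr\big[D^\circ\big(T\cup(x\cap(B\setminus U))\big)=1\big].$$

*Claim. Suppose that $T\subseteq U$, $|U|\le r$, and $T$ is not a core of $D$. There is a set $J(D,T,U)\subseteq V\setminus U$, of size at most $K$, such that*
$$\sum_{B\supseteq U,\ B\cap J(D,T,U)=\emptyset}a(D,T,U,B)\le K.\tag{4}$$

To prove this, write $\mathcal A_B$ for the event defining $a(D,T,U,B)$, and call its probability $a_B$ the *weight* of $B$. The event $\mathcal A_B$ is increasing and depends only on the points of $B\setminus U$. By monotonicity and (3), no $\mathcal A_B$ occurs on the set (2). Hence
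$$\Pr[\text{no }\mathcal A_B\text{ occurs}]>\varepsilon.\tag{5}$$

Distinct blocks satisfy
$$\Pr[\mathcal A_B\cap\mathcal A_{B'}]\le p^{-r}a_Ba_{B'}.\tag{6}$$
To see this, fix the at most $r$ shared variables to $1$ in $\mathcal A_{B'}$. The resulting event contains $\mathcal A_{B'}$, is independent of $\mathcal A_B$, and has probability at most $p^{-r}a_{B'}$.

Begin with $J=\emptyset$ and with all blocks containing $U$. Suppose that the current blocks have total weight $\mu>8\Lambda$. The *load* of a point $v\notin U$ is the total weight of the current blocks containing it. Add to $J$ all points of load at least $\theta\mu$, and discard the blocks containing them. The loads sum to at most $w\mu$, so at most $w/\theta$ points are added.

Let $\mu'$ be the remaining weight. Suppose that $\mu'\ge\mu/2$, and apply Fact A to the remaining events. Dependent events share a point outside $U$. Each new load is at most $\theta\mu$, and the new loads sum to at most $w\mu'$. By (6),
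$$\delta\le p^{-r}\sum_{v\notin U}(\text{new load of }v)^2\le p^{-r}\theta\mu\,w\mu'\le\frac{\mu'^2}{4\Lambda}.$$
Also $\mu'\le\mu'^2/(4\Lambda)$, because $\mu'\ge4\Lambda$. Fact A bounds the probability that no remaining event occurs by $e^{-\Lambda}=\varepsilon$. This contradicts (5).

Thus each round halves the weight. The initial weight is at most $m$, so after at most $\lambda$ rounds it is at most $8\Lambda\le K$. At that point $|J|\le\lambda w/\theta=K$. This proves the claim.

**Step 3: local approximations.** For each unknown $g$, and each set $T$ of size at most $r$ that is not a core of $g$, fix a conjunct $D_{g,T}\in\mathcal D_g$ of which $T$ is not a core. For $|U|\le r$, let $J(g,U)$ be the union of the sets $J(D_{g,T},T,U)$ over all such $T\subseteq U$. It is disjoint from $U$ and has at most $2^rK$ points.

Let $\mathcal U_g$ be the smallest family that contains $\emptyset$ and, with each member $U$ of size at most $r$, contains $U\cup\{v\}$ for every $v\in J(g,U)$. Then
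$$|\mathcal U_g|\le H:=(2^rK+1)^{r+1}.$$

For each block $B$, choose $U(g,B)$ maximal among the members of $\mathcal U_g$ contained in $B$. Call $B$ *regular* if $|U(g,B)|\le r$ for all $g$. A set of $r+1$ points lies in at most one block, so at most $|G|H$ blocks are not regular. For a regular block, maximality gives
$$B\cap J(g,U(g,B))=\emptyset\quad\text{for all }g.\tag{7}$$

For regular $B$ and $y\subseteq B$, put $g_B(y)=1$ exactly when $y\cap U(g,B)$ is a core of $g$. This is a monotone function of at most $r$ variables, and $g_B(y)\le g^\circ(y)$.

Let $D^B(y)$ be the value of a conjunct $D$ on input $y$ when each unknown $g$ is replaced by $g_B(y)$. Here the variables outside $B$ are false. Then $D^B(y)\le D^\circ(y)$.

**Step 4: counting.** For a regular block $B$ and $y\subseteq B$, define
$$E_B(y)=\bigvee_{g\in G}\ \ \bigvee_{\substack{T\subseteq U(g,B)\\ T\text{ not a core of }g}}D_{g,T}^B\big(T\cup(y\setminus U(g,B))\big).$$
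After merging the top OR gates, this is an $\mathrm{OR}_k$ circuit over monotone functions of at most $r$ variables. It has at most $2^r|G|2^{\lambda/3}\le2^\lambda$ gates.

We show that $E_B\ge f_B$. Suppose that $E_B(y)=0$, and consider any $g$ with $g_B(y)=0$. Then $T=y\cap U(g,B)$ is not a core of $g$. The corresponding disjunct of $E_B(y)$ is $D^B_{g,T}(y)$, which is therefore $0$. So the right-hand side of the equation for $g$ is $0$ at the vector $(h_B(y))_{h\in G}$.

This vector is thus a pre-fixpoint of the system on input $y$, and it bounds the least solution from above. Choose $o$ with $f_B\le o\le F$. It has no cores, so
$$f_B(y)\le o(y)\le o_B(y)=0.$$

Lemma 2 now gives $\Pr[E_B(x\cap B)=1]\ge1/2$ for every regular $B$. On the other hand, the disjunct indexed by $(g,T)$ has probability at most $a(D_{g,T},T,U(g,B),B)$. Fix $g$, $U$ and $T$. By (7) and (4), these numbers sum to at most $K$ over the regular blocks with $U(g,B)=U$. There are at most $|G|H2^r$ triples $(g,U,T)$, so
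$$\tfrac12\,(m-|G|H)\le|G|\,H\,2^rK.$$
Hence $m\le|G|\,H(1+2^{r+1}K)\le|G|\,\lambda^{O(1)}$. □

### Proof of Theorem 2

Put $\lambda=C\ell$, for a sufficiently large integer $C$ depending on $k$ and $r$, and take $f$ and $w$ from Lemma 2. The constant $c$ is chosen after $C$. The hypotheses imply $\ell\ge c$, so for large $c$ we may assume that $\lambda$ is large and $n\ge8w^2$. By Bertrand's postulate, there is a prime $q$ with $n/(8w)\le q\le n/(4w)$. In particular $q\ge w$.

Let $\Delta=\Delta[F_1,\dots,F_q]$ be as in Section 4.2. Each $F_i$ is an OR of $q^r$ formulas $f_B$, so the order is $k+1$. For the simple version, replace this OR by $r$ layers of OR gates of fan-in $q$, separated by unary AND gates. The order becomes $k+2r-1$, and $q$ unattacked arguments suffice.

In both versions there are at most $2wq+2q\le n$ arguments. The number of attacks is at most $2wq+q^{r+1}((k+1)w+2r)\le n^{r+1}$.

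For $X\subseteq V$, let $L_X$ be the complete labelling of $\Delta$ in which $x_v$ is true for $v\in X$ and undecided otherwise. It is the least complete labelling accepting all $x_v$ with $v\in X$. The map $X\mapsto L_X$ is monotone, and
$$\neg o_i\in L_X\iff F_i(X)=1.\tag{8}$$

Let $\Delta'$ be a faithful translation of order at most $k$ and size at most $2^\ell$. Let $L'_X$ be its labelling corresponding to $L_X$. By faithfulness, $X\mapsto L'_X$ is monotone too.

Introduce an unknown $g$ for each literal over $A'$. Let $\Phi_a$ be the circuit $\varphi_a$ of $\Delta'$, with literals replaced by their unknowns. Obtain $\Phi_{\neg a}$ in the same way from $\neg\varphi_a$, after pushing the negation to the inputs. These circuits are monotone, and on consistent sets of literals they compute $\Gamma_{\Delta'}$. Consider the equations
$$g=\Phi_g\ \vee\bigvee_{v:\ g\in L'_{\{v\}}}x_v.\tag{9}$$
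For a negative literal, the right-hand side is an $\mathrm{OR}_k$ circuit. For a positive literal, distribute the disjunction over the top AND gate. We obtain a $k$-system with $2|A'|$ unknowns and $2^{O(\ell)}$ gates. For large $C$, both its number of gates and $m\le2^{(r+1)\ell}$ are at most $2^{\lambda/3}$.

Fix an input $X$, and put $N=\bigcup_{v\in X}L'_{\{v\}}$. Then $N\subseteq L'_X$. Since $N$ is a union of fixpoints, $N\subseteq\Gamma_{\Delta'}(N)$. The iterates of $\Gamma_{\Delta'}$ from $N$ therefore increase to a complete labelling $M\subseteq L'_X$.

The set $M$ solves (9), and every solution contains all these iterates. So $M$ is the least solution. Its restriction to $A$ is a complete labelling of $\Delta$ that lies within $L_X$ and accepts all $x_v$ with $v\in X$. That restriction must be $L_X$.

By (8), the unknown $\neg o_i$ computes $F_i$. Every block $B$ satisfies $f_B\le F_i\le F$ for some $i$. Proposition 2 gives
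$$2|A'|\ge\frac{q^{r+1}}{\lambda^{O(1)}}\ge\frac{n^{r+1}}{(8w)^{r+1}\lambda^{O(1)}}.$$
For large $c$, this implies $|A'|\ge n^{r+1}/\ell^c$. □

### Proof of Corollary 1

The upper bound is Proposition 1. For the lower bound, put $r=\lceil j/2\rceil$, so that $k+2r-1\le k+j$.

A simple framework with $n'$ arguments has at most $n'(2n')^i$ interactions of order $i$. Hence there is an integer $\ell=\Theta(\log n)$, with $n\le2^\ell$, such that every simple framework of order at most $k$ with at most $n^{r+1}$ arguments has size at most $2^\ell$. Apply the simple version of Theorem 2 with this $\ell$. □

### Proof of Theorem 3

Take $f$ and a large $w$ from Fact B, and put $\ell=\lfloor w^{1/(7k)}\rfloor$. Then Fact B applies to circuits of size $2^{O(\ell)}$. Applied to constants, it gives $0.45\le\Pr[f=1]\le0.55$ under the uniform distribution.

An $\mathrm{AND}_{k+1}$ circuit $C\le f$ of size $2^{O(\ell)}$ agrees with $f$ with probability $\Pr[f=0]+\Pr[C=1]$. Therefore $\Pr[C=1]\le0.1$, and
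$$\Pr[C=1\mid f=1]\le1/4.\tag{10}$$

*The framework.* Put $m=\lfloor n/((k+7)w)\rfloor$. Let $\Delta$ be the simple version of $\Delta[f(x^1),\dots,f(x^m)]$, where the tuples $x^j$ are disjoint. It has order $k+1$ and size at most $(k+7)wm\le n$.

For a Boolean vector $x=(x^1,\dots,x^m)$, let $L(x)$ be the total labelling that sets the pairs $x_v,\bar x_v$ according to $x$, accepts the unattacked arguments, and rejects every $o_j$. For each of the three semantics, $L(x)$ is a $\sigma$-labelling of $\Delta$ exactly when all $f(x^j)$ are true.

*A cover by circuits.* Let $\Delta'$ be a $\sigma$-translation of order at most $k$ and size at most $2^\ell$, with $\nu$ meta-arguments. Let $N$ range over the labellings of the meta-arguments, or over the total ones if $\sigma$ is stable. Put $C_N(x)=1$ exactly when $L(x)\cup N\in\mathit{Lab}(\Delta')$. Then
$$\bigwedge_jf(x^j)=\bigvee_NC_N(x).\tag{11}$$
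For the preferred semantics, this uses the fact that every complete labelling extends to a preferred one. Such an extension cannot change the total part $L(x)$.

By Lemma 1, the condition that $\varphi_a$ is true at $L(x)\cup N$ is an $\mathrm{AND}_k$ circuit in $x$. The condition that it is false is an $\mathrm{OR}_k$ circuit. The condition that it is undecided is the conjunction of their negations. The required value of $\varphi_a$ is either fixed or given by a literal of $x$. In the latter case, agreement is expressed by two implications from literals to the first two conditions. Such an implication is an $\mathrm{OR}_k$ circuit or, by distributivity, a conjunction of $\mathrm{OR}_k$ circuits. Hence $C_N$ is an $\mathrm{AND}_{k+1}$ circuit of size $2^{O(\ell)}$.

*Each circuit covers little.* For each $j$, independently, let $z^j$ consist of three uniform strings in $\{0,1\}^w$. Let $x^j$ be the first of them that satisfies $f$, or a fixed satisfying string if none does. The latter case has probability at most $0.55^3<1/4$. Otherwise $x^j$ is uniform on $f^{-1}(1)$.

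Fix $N$, and put $h(z)=C_N(x(z))\in\{0,1\}$ and $\eta=\mathbb E[h]$. The function $h$ has a circuit of depth $O(k)$ and size $2^{O(\ell)}$.

Write $\mathbb E_j$ for averaging over $z^j$. By (11), fixing the other groups turns $C_N$ into a circuit below $f(x^j)$. So (10) gives $\mathbb E_jh\le1/4+1/4$ everywhere. By Parseval's identity,
$$\sum_{S\text{ disjoint from }z^j}\hat h(S)^2=\mathbb E\big[(\mathbb E_jh)^2\big]\le\eta/2.$$

Sum this over $j$. A set of size less than $m/4$ is disjoint from more than $3m/4$ groups, so these sets have total Fourier weight at most $2\eta/3$. The total weight of all sets is $\eta$. By Fact C,
$$\eta/3\le\sum_{|S|\ge m/4}\hat h(S)^2\le O(1)\cdot2^{-m/\ell^{O(1)}}.$$

Every sampled $x$ satisfies the left-hand side of (11), and there are at most $3^\nu$ circuits $C_N$. Thus $1\le3^\nu\cdot O(1)\cdot2^{-m/\ell^{O(1)}}$. Since $w\le\ell^{O(1)}$, we obtain $\nu\ge n/\ell^{O(1)}-O(1)$. For a sufficiently large $c$ and $n\ge\ell^c$, this is at least $n/\ell^c$. □
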